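\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ph}{\overline{\Phi}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\df}{def}
\title{Permanent Spontaneous Activity in Finite Random Recurrent Spiking Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of $N$ discrete-time leaky integrate and fire neurons that is stimulated once and then left alone. The weights are fixed independent centered Gaussians of variance $\phi^2/N$, the threshold is $\theta$, and potentials are bounded below by $0$. We prove that for $\phi\ge20\theta$, whatever the leak and with probability exponentially close to one, every stimulus of at least $N/1000$ neurons produces at least $N/1000$ spikes at every later time. For memoryless neurons we find the exact coupling $\phi_c\approx2.457\,\theta$ at which everlasting activity becomes possible. With probability tending to one, below $\phi_c$ all $2^N$ stimuli die within $O(\log\log N)$ steps, and above it there are non-silent periodic orbits. In this memoryless case, all attractors of long period whose activity stays a fixed amount above the unstable mean field level give nearly the same firing rate to almost every neuron. We compute the distribution of these rates.
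\end{abstract}

\section{Introduction}

A recurrent network can go on firing after its input has stopped. In a finite network, however, one step without a spike ends the activity for good. Can a finite network with random, centered weights avoid such a step forever, and from which coupling on?

Soula, Beslon and Mazet (2004) approached this question through an independence hypothesis. They derived a recursion for the spiking activity, found a bifurcation between neural death and a steady state, and concluded that spontaneous activity can be self-sufficient. For memoryless neurons they showed that the recursion tends to zero when $\phi<2.08\,\theta$. Mean field equations of this kind have been justified on bounded time intervals as $N\to\infty$ (Amari, Yoshida \& Kanatani, 1977; Moynot \& Samuelides, 2002; see also Touboul, 2026).

The opposite order of limits is less understood. Cessac (2008) proved that the finite leaky network is generically asymptotically periodic, and stressed that mean field theory does not describe its long-time behavior. In simulations of related spiking networks, self-sustained activity is a transient whose lifetime grows quickly with the size or the coupling (Kumar et al., 2008; Kriener et al., 2014). The attractors of random networks of sign neurons have been studied by first moments, annealed approximations and simulation (Gutfreund, Reger \& Young, 1988; Bastolla \& Parisi, 1997; Toyoizumi \& Huang, 2015). These works do not decide whether a given large network eventually falls silent.

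We answer this question at strong coupling. When the potentials have a finite lower bound and the coupling exceeds an explicit value, no stimulus of at least $N/1000$ neurons ever dies (Theorem~\ref{t:perm}). The lifetime is infinite, for every leak. For memoryless neurons we prove that the mean field bifurcation is the exact threshold for the existence of everlasting activity (Theorem~\ref{t:crit}). We also show, in that case, that on long attractors above the unstable level the individual firing rates are a property of the network and not of the stimulus (Theorem~\ref{t:rates}).

The first result rests on the fact that spikes are nonnegative. A pattern followed by silence would solve a perceptron problem with $N$ constraints and $N$ weights in $\{0,1\}$. The replica capacity of that problem is about $0.59$ (Gutfreund \& Stein, 1990), so one expects no solution. As for the Ising perceptron (Kim \& Roche, 1998; Ding \& Sun, 2019), the plain first moment is not enough, and we improve it by conditioning. The other results use a second moment over orbits of prime period and an estimate on time averages. That estimate borrows the energy increment argument of regularity lemmas (Tao, 2006) and the slices of Namioka and Asplund (1967).

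After describing the model, we establish what holds for a general leak and set up the counting formalism. We then analyze the memoryless case and give some extensions. The longer proofs are in the appendices.

\section{The neural model}

Fix a threshold $\theta>0$, a leak $\gamma\in[0,1]$ and a minimal potential $v_{min}\in(-\infty,0]$. The weights $W_{ij}$, $1\le i,j\le N$, are independent with law $N(0,\phi^2/N)$ and are drawn once. A \emph{stimulus} is any spike pattern $x(0)\in\{0,1\}^N$. Starting from $V(0)=0$,
\begin{equation}\label{e:model}
\begin{aligned}
V_i(t+1)&=\max\Big\{v_{min},\ \gamma\,(1-x_i(t))V_i(t)+\sum_jW_{ij}x_j(t)\Big\},\\
x_i(t+1)&=\1\{V_i(t+1)\ge\theta\}.
\end{aligned}
\end{equation}
This is the model of Soula et al.\ (2004), whose simulations use $v_{min}=0$.

We write $|x|=N^{-1}\sum_i|x_i|$ and call $a_t=|x(t)|$ the \emph{activity}. If $a_t=0$, the activity is zero at all later times, and we say that the stimulus has \emph{died}. We put $w=W/\phi$. The standard normal distribution function is $\Phi$, and $\Ph=1-\Phi$. The function $H$ is the binary entropy, with natural logarithms.

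\emph{With high probability} means on an event, depending only on $W$, whose probability tends to one as $N\to\infty$. This event is the same for all stimuli and all times. In particular the stimulus may depend on $W$. All estimates are for $N$ large enough.

\section{General Study}

\subsection{Permanent activity}

\begin{theorem}\label{t:perm}
There is an absolute constant $c>0$ such that the following holds with probability at least $1-e^{-cN}$. For every $\gamma\in[0,1]$ and $v_{min}\le0$ satisfying
\[
\phi\ge20\,(\theta-\gamma v_{min}),
\]
every stimulus with $a_0\ge10^{-3}$ has $a_t\ge10^{-3}$ for all $t\ge0$.
\end{theorem}

\begin{proof}
The leak term in (\ref{e:model}) is at least $\gamma v_{min}$. Hence a neuron with $(wx(t))_i\ge1/20$ fires at time $t+1$. It is enough to show that every pattern $x$ with $|x|\ge10^{-3}$ gives at least $N/1000$ such neurons.

Fix $x$ with $|x|=a\ge10^{-3}$. Put $y_i=\1\{(wx)_i\ge1/20\}$, and let $g_i=\sum_jw_{ij}$ be the total weight received by neuron $i$. Given $g_i$, the input $(wx)_i$ has law $N(ag_i,a(1-a))$. So the function
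\[
u_a(g_i)=0.999\;\PP(y_i=1\mid g_i)
\]
depends on $x$ only through $a$, and
\begin{equation}\label{e:one}
\E\Big[\frac{1000^{-y_i}}{1-u_a(g_i)}\Big]=1 .
\end{equation}
Appendix~\ref{a:entropy} shows that
\begin{equation}\label{e:gap}
K(a):=-\E\log(1-u_a(g_1))\ge H(a)+0.01\qquad(10^{-3}\le a\le1).
\end{equation}
There are at most $N$ values of $a$. By Hoeffding's inequality, outside an event of exponentially small probability,
\[
-\frac1N\sum_i\log(1-u_a(g_i))\ge K(a)-0.001\quad\text{for all of them.}
\]
Suppose that this holds and that $\sum_iy_i<N/1000$. Since $10^{-3}\log1000<0.007$, the product over $i$ of the variables in (\ref{e:one}) is at least $e^{N(H(a)+0.002)}$. The rows of $w$ are independent, so this product has mean one. Markov's inequality bounds the probability by $e^{-N(H(a)+0.002)}$. There are at most $e^{NH(a)}$ patterns of activity $a$, and a union bound concludes.
\end{proof}

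\subsection{The independence hypothesis}

Let $\kappa$ be a continuous function on $[0,1]$ with $\kappa(0)>0$, and define
\[
F(x)_i=\1\{(wx)_i\ge\kappa(|x|)\}.
\]
For the constant function $\kappa=\theta/\phi$, this is the network with $\gamma=0$.

A \emph{table} $X$ of width $k$ is a list of $k$ patterns, its columns. Its rows $X_i\in\{0,1\}^k$ have an empirical law $\nu(X)$, and $F$ acts on each column. For a law $\nu$ on $\{0,1\}^k$, let $Q(\nu)=\E_\nu[\omega\omega^{\mathsf T}]$ be its matrix of overlaps. Let $\Psi(\nu)$ be the law of
\[
\big(\1\{Z_j\ge\kappa(Q_{jj})\}\big)_{j\le k},\qquad Z\sim N(0,Q),\quad Q=Q(\nu).
\]
It depends only on $Q$, and we also write it $\Psi(Q)$. The map $\Psi$ is continuous, because $Z_j-\kappa(Q_{jj})$ never has an atom at $0$. We abbreviate $Q(\nu(X))$ to $Q(X)$.

For a deterministic table $X$, the rows of $F(X)$ are independent with law $\Psi(\nu(X))$. The next identity extends this to tables that are fed back into the network.

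\begin{lemma}\label{l:id}
Let $\pi_1,\dots,\pi_N$ be Markov kernels on $\{0,1\}^k$. Let $R_Q$ be the law of a pair of tables $(X,X')$ with independent rows, where $X_i'\sim\Psi(Q)$ and then $X_i\sim\pi_i(\cdot\mid X_i')$. For every set $\mathcal B$ of pairs of tables,
\[
\E\sum_X\1\{(X,F(X))\in\mathcal B\}\prod_i\pi_i(X_i\mid F(X)_i)=\sum_QR_Q\big(\mathcal B\cap\{Q(X)=Q\}\big).
\]
The last sum has at most $(N+1)^{k^2}$ terms.
\end{lemma}

\begin{proof}
Both sides equal $\sum_{(X,X')\in\mathcal B}\prod_i\Psi(\nu(X))(X_i')\,\pi_i(X_i\mid X_i')$.
\end{proof}

Call a sequence of tables $(X^t)_{t\ge0}$ a \emph{$\zeta$-orbit} if, for each $t$, the tables $X^{t+1}$ and $F(X^t)$ differ in at most $\zeta N$ rows. The following tool is proved in Appendix~\ref{a:avg}.

\begin{proposition}\label{p:avg}
For every $d\ge1$ and $\epsilon>0$ there are $T_1$ and $\zeta>0$ such that, with high probability, every $\zeta$-orbit of width $d$ satisfies
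\[
\frac1T\sum_{t<T}\big\|\nu(X^{t+1})-\Psi(\nu(X^t))\big\|_\infty\le\epsilon\qquad\text{for all }T\ge T_1 .
\]
\end{proposition}

\section{Analysis}

In this section $\gamma=0$ and $\kappa=\theta/\phi$, so that $x(t+1)=F(x(t))$. On activities, $\Psi$ reduces to
\[
p(a)=\Ph(\kappa/\sqrt a),\qquad p(0)=0.
\]
With $u=\kappa/\sqrt a$ we have $p(a)-a=u^{-2}(u^2\Ph(u)-\kappa^2)$. The function $u^2\Ph(u)$ is strictly log-concave and vanishes at $0$ and at infinity. Define
\[
\phi_c=\theta\,\Big(\max_{u>0}u^2\Ph(u)\Big)^{-1/2}\approx2.457\,\theta .
\]
For $\phi<\phi_c$ we have $p(a)<a$ on $(0,1]$. For $\phi>\phi_c$ there are exactly two positive fixed points $a_-<a^\star<1/2$, both simple. Then $\lambda=p'(a^\star)\in(0,1)$, and the iterates of $p$ converge to $a^\star$ on $(a_-,1]$.

For $\phi>\phi_c$ and two patterns of activity $a^\star$, the map $\Psi$ sends an overlap $q\in[0,a^\star]$ to
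\[
f(q)=\PP(Z\ge\kappa,\ Z'\ge\kappa),
\]
where $Z,Z'$ are centered Gaussians of variance $a^\star$ and covariance $q$. By Mehler's formula, $f$ is increasing and strictly convex. Also $f(0)>0$ and $f(a^\star)=a^\star$. The derivative $f'(q)$ is the density of $(Z,Z')$ at $(\kappa,\kappa)$, which tends to infinity as $q\to a^\star$. So $f$ has exactly one other fixed point $q^\star$. It attracts $[0,a^\star)$, and $\chi=f'(q^\star)\in(0,1)$.

\subsection{The critical coupling}

\begin{theorem}\label{t:crit}
Let $\gamma=0$.
\begin{enumerate}
\item[(i)] If $\phi<\phi_c$, there is $C$ such that, with high probability, every stimulus dies before time $C\log\log N$.
\item[(ii)] If $\phi>\phi_c$, then for every $\epsilon>0$ and $P_0$, with high probability there is a periodic orbit of period at least $P_0$ on which $|a_t-a^\star|\le\epsilon$ at all times.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
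We first treat small activities. Let $0<a\le a_1$ and $j=\lfloor a^{3/2}N\rfloor+1$. The probability that some pattern of activity $a$ has $j$ inputs $(wx)_i\ge\kappa/2$ is at most
\[
\binom N{aN}\binom Nj e^{-j\kappa^2/8a}\le\exp\Big(j\Big[\big(a^{-1/2}+\tfrac32\big)\log\frac ea-\frac{\kappa^2}{8a}\Big]\Big)\le e^{-j\kappa^2/16a},
\]
provided $a_1<1$ is a small enough constant. Since $j/a\ge\max(1/a,\sqrt aN)\ge N^{2/3}$, we can sum over $a$. With high probability, therefore, $a_t\le a_1$ implies $a_{t+1}\le a_t^{3/2}$. Death then follows in $O(\log\log N)$ steps.

On $[a_1,1]$ we have $p(a)\le a-c_1$ for some $c_1>0$. Apply Proposition~\ref{p:avg} with $d=1$ and $\epsilon=c_1/2$. If the activity stays above $a_1$ up to time $T\ge T_1$, then $a_T-a_0\le-c_1T/2$. This is impossible for $T>2/c_1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\rho>0$ smaller than $\epsilon$, $(a^\star-a_-)/3$ and $(a^\star-q^\star)/3$. Call a periodic orbit \emph{regular} if its activities are within $\rho$ of $a^\star$ and the overlaps of its distinct points are within $\rho$ of $q^\star$. Let $\mathcal N_L$ be the number of regular orbits of period $L$. Appendix~\ref{a:count} shows that, for odd primes $L\ne L'$,
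\begin{equation}\label{e:moments}
\begin{aligned}
\lim_N\E \mathcal N_L&=\mu_L:=L^{-1}(1-\lambda^L)^{-1}(1-\chi^L)^{-(L-1)/2},\\
\limsup_N\E [\mathcal N_L\mathcal N_{L'}]&\le\mu_L\mu_{L'}(1-\chi^{LL'})^{-1},\\
\limsup_N\E [\mathcal N_L(\mathcal N_L-1)]&\le\mu_L^2(1-\chi^L)^{-L}.
\end{aligned}
\end{equation}
Let $\mathcal N$ and $\bar\mu$ be the sums of $\mathcal N_L$ and $\mu_L$ over the primes in $[L_0,L_1]$, where $L_0\ge\max(P_0,3)$. Put $\Gamma=\sup_{L\ge L_0}(1-\chi^L)^{-L}$. By the Cauchy--Schwarz inequality,
\[
\liminf_N\PP(\mathcal N>0)\ge\frac{\bar\mu^2}{\bar\mu+\Gamma\bar\mu^2}.
\]
Now $\mu_L\ge1/L$, and the sum of the reciprocals of the primes diverges. Letting $L_1\to\infty$ gives the lower bound $1/\Gamma$, which tends to one as $L_0\to\infty$.
\end{proof}

\subsection{The steady state of individual neurons}

Every orbit of $F$ is eventually periodic. So each neuron has a firing rate $r_i=\lim_TT^{-1}\sum_{t<T}x_i(t)$. Let $Z$ be a standard Gaussian and put
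\[
M=\Phi\Big(\frac{\sqrt{q^\star}\,Z-\kappa}{\sqrt{a^\star-q^\star}}\Big).
\]

\begin{theorem}\label{t:rates}
Let $\gamma=0$, $\phi>\phi_c$, $b>a_-$ and $\epsilon>0$. There is $P_0$ such that, with high probability, the following holds for all orbits with $a_t\ge b$ at all times.
\begin{enumerate}
\item[(i)] $\lim_TT^{-1}\sum_{t<T}|a_t-a^\star|\le\epsilon$.
\item[(ii)] If the eventual period is at least $P_0$, the empirical distribution function of $(r_i)$ is uniformly within $\epsilon$ of that of $M$.
\item[(iii)] Any two such orbits with eventual periods at least $P_0$ have rates satisfying $N^{-1}\sum_i(r_i-r_i')^2\le\epsilon$.
\end{enumerate}
\end{theorem}

For $b<a^\star$, such long orbits exist by Theorem~\ref{t:crit}. For $\phi\ge20\theta$ we have $p(10^{-3})>0.05$, so $a_-<10^{-3}$. By Theorem~\ref{t:perm}, the hypothesis then holds with $b=10^{-3}$ for \emph{every} stimulus of at least $N/1000$ neurons.

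\begin{proof}
By a diagonal argument there are events $\Omega_N$, of probability tending to one, on which Proposition~\ref{p:avg} and Lemma~\ref{l:ret} of Appendix~\ref{a:ret} hold for each fixed choice of their parameters once $N$ is large. It suffices to prove that the errors in (i)--(iii) tend to zero along any sequence of weights in $\Omega_N$ and of periodic orbits $\mathcal C,\mathcal C'$ with activity at least $b$. For (ii) and (iii) we may assume that the periods tend to infinity.

Form a table $X$ from $d$ independent columns, each uniform on $\mathcal C$ or on $\mathcal C'$. Then $X$ and $F(X)$ have the same law. Averaging Proposition~\ref{p:avg} gives $\E\|\nu(F(X))-\Psi(\nu(X))\|_\infty\to0$. Hence every limit law of $\nu(X)$ is invariant under $\Psi$. Under such a law the activities are at least $b$, so they all equal $a^\star$. This proves (i). The law of each overlap is then invariant under $f$, so it is carried by $\{q^\star,a^\star\}$.

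We exclude the value $a^\star$. If it had positive probability, then for some $\beta>0$ a ball of radius $o(1)$ would contain a fraction $\beta$ of one of the two orbits, of period $P$ say. The gaps between successive visits to this ball sum to $P$, so at least half of them are at most $2/\beta$. Thus for some $\ell\le2/\beta$ we would have $|x(t+\ell)-x(t)|=o(1)$ at a fraction $\beta^2/4$ of the times. This contradicts Lemma~\ref{l:ret}(b).

All overlaps therefore equal $q^\star$. By invariance, $\nu(X)$ converges in probability to the law of $d$ Bernoulli variables that are independent with parameter $M$, given $M$. Taking all columns in $\mathcal C$ gives
\[
\frac1N\sum_ir_i^{\,d}=\E\,\nu(X)(1,\dots,1)\longrightarrow\E M^d .
\]
The law of $M$ is continuous and supported in $[0,1]$, so (ii) follows. With $d=2$, the averages of $r_i^2$, $r_i'^2$ and $r_ir_i'$ all tend to $q^\star$, which gives (iii).
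\end{proof}

\section{Generalization}

\subsection{Non-zero leak}

Soula et al.\ (2004) found, from their recursion and from simulations, that the asymptotic activity tends to $1/2$ at strong coupling. This holds in time average for the finite network, uniformly in the leak.

\begin{theorem}\label{t:leak}
Let $v_{min}=0$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is $\phi_1$ such that, for $\phi\ge\phi_1$ and with high probability, every leak $\gamma\in[0,1]$ and every stimulus with $a_0\ge10^{-3}$ satisfy $\limsup_TT^{-1}\sum_{t<T}|a_t-\frac12|\le\epsilon$.
\item[(ii)] For every $\phi<\phi_c$ there is $\gamma_0>0$ such that the conclusion of Theorem~\ref{t:crit}(i) holds for all $\gamma\le\gamma_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The leak term lies in $[0,\gamma\theta]$, and it is smaller than $\theta$. We use one remark twice. Suppose that, for each pattern in some set, each input falls in a given interval with probability at most $\varrho$. Then, with probability at least $1-4^N\varrho^{\zeta N}$, no pattern of the set has more than $\zeta N$ inputs in that interval.

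(i) Take $\kappa(a)=\max(10^{-3}-a,0)$. For $a\ge10^{-3}$, the map $\Psi$ then sends activity $a$ to $1/2$. Let $\zeta$ be given by Proposition~\ref{p:avg} with $d=1$. For $\phi\ge20\theta$, Theorem~\ref{t:perm} keeps the activity at least $10^{-3}$. So $x_i(t+1)$ can differ from $F(x(t))_i$ only if $(wx(t))_i\in[0,\theta/\phi)$. Here $\varrho\le13\,\theta/\phi$. For $\phi$ large, every such trajectory is therefore a $\zeta$-orbit, and the proposition applies.

(ii) Take $\kappa=\theta/\phi$ and $\gamma_0\le1/2$. A difference now requires $(wx(t))_i\in[(1-\gamma_0)\kappa,\kappa)$. Here $\varrho\le\gamma_0\sup_{u>0}u\,\Phi'(u/2)\le\gamma_0$. For $\gamma_0$ small, all trajectories are $\zeta$-orbits. Moreover a spike requires an input of at least $\kappa/2$. Both parts of the proof of Theorem~\ref{t:crit}(i) thus apply.
\end{proof}

\subsection{Non-zero mean and sparse connectivity}

Permanence requires neither Gaussian weights nor a large number of connections per neuron.

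\begin{theorem}\label{t:sparse}
Fix a law of mean $0$ and variance $1$. Let
\[
W_{ij}=\mu/N+\phi\,B_{ij}\xi_{ij}/\sqrt k,
\]
where the $\xi_{ij}$ have this law, the $B_{ij}$ are Bernoulli of parameter $k/N$, and all are independent. There is $k_0$, depending only on the law, such that for $k_0\le k\le N$ Theorem~\ref{t:perm} holds under the condition
\[
\phi\ge20\,\big(\theta-\gamma v_{min}+\max(-\mu,0)\big).
\]
\end{theorem}

\begin{proof}
The mean adds $\mu a_t\ge-\max(-\mu,0)$ to each input. Put $w_{ij}=B_{ij}\xi_{ij}/\sqrt k$, and keep the functions $u_a$ of the Gaussian case. Along any sequence with $k\to\infty$ and $a\to a_\infty\in[10^{-3},1]$, the pair $((wx)_i,g_i)$ converges to its Gaussian counterpart, by Lindeberg's theorem. The integrands in (\ref{e:one}) and (\ref{e:gap}) are bounded, and they converge locally uniformly off two lines of limiting measure zero. So for $k\ge k_0$, and uniformly in $a$, the left side of (\ref{e:one}) is at most $e^{0.0005}$ and $K(a)$ changes by at most $0.0005$. The proof of Theorem~\ref{t:perm} then goes through, with $0.001$ in place of $0.002$ in the final union bound.
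\end{proof}

\section{Discussion}

With a lower bound on the potentials and strong enough coupling, spontaneous activity in a finite random network is permanent. It needs no noise, no external drive and no excitatory bias. The reason is that every spike pattern is correlated with the fully active pattern. The total weights $g_i$ then act as a frozen input, and no sufficiently large pattern can overcome it at nearly all neurons at once.

For memoryless neurons, the mean field bifurcation has an exact meaning for the finite network: it is the coupling at which some stimulus first lasts forever. On the long attractors of Theorem~\ref{t:rates}, the rates approach a continuous law on $(0,1)$. At any fixed coupling, these attractors are thus far from the locked state, described by Soula et al.\ for very strong coupling, in which each neuron fires always or never.

Several questions remain. The constant $20$ is not optimal, and we have not determined the fate of a typical stimulus between $\phi_c$ and $20\theta$. We expect it to die after an exponentially long time when $\phi$ is just above $\phi_c$, which would give a second transition. We have not shown that a typical stimulus reaches a long attractor rather than a short one. The exact critical coupling for $\gamma>0$, and permanence for a general leak without a lower bound on the potentials, are also left open.

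\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amari, S. (1974). A method of statistical neurodynamics. \emph{Kybernetik}, 14, 201--215.

Amari, S., Yoshida, K., \& Kanatani, K. (1977). A mathematical foundation for statistical neurodynamics. \emph{SIAM J. Appl. Math.}, 33, 95--126.

Bastolla, U., \& Parisi, G. (1997). Attractors in fully asymmetric neural networks. \emph{J. Phys. A}, 30, 5613--5631.

Cessac, B. (2008). A discrete time neural network model with spiking neurons. Rigorous results on the spontaneous dynamics. \emph{J. Math. Biol.}, 56, 311--345.

Ding, J., \& Sun, N. (2019). Capacity lower bound for the Ising perceptron. \emph{Proc. 51st ACM Symposium on Theory of Computing}.

Gutfreund, H., Reger, J. D., \& Young, A. P. (1988). The nature of attractors in an asymmetric spin glass with deterministic dynamics. \emph{J. Phys. A}, 21, 2775--2797.

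Gutfreund, H., \& Stein, Y. (1990). Capacity of neural networks with discrete synaptic couplings. \emph{J. Phys. A}, 23, 2613--2630.

Kim, J. H., \& Roche, J. R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.}, 56, 223--252.

Kriener, B., Enger, H., Tetzlaff, T., Plesser, H. E., Gewaltig, M.-O., \& Einevoll, G. T. (2014). Dynamics of self-sustained asynchronous-irregular activity in random networks of spiking neurons with strong synapses. \emph{Front. Comput. Neurosci.}, 8, 136.

Kumar, A., Schrader, S., Aertsen, A., \& Rotter, S. (2008). The high-conductance state of cortical networks. \emph{Neural Computation}, 20, 1--43.

Moynot, O., \& Samuelides, M. (2002). Large deviations and mean-field theory for asymmetric random recurrent neural networks. \emph{Probab. Theory Related Fields}, 123, 41--75.

Namioka, I., \& Asplund, E. (1967). A geometric proof of Ryll-Nardzewski's fixed point theorem. \emph{Bull. Amer. Math. Soc.}, 73, 443--445.

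Soula, H., Beslon, G., \& Mazet, O. (2004). Spontaneous dynamics of asymmetric random recurrent spiking neural networks. arXiv:cs/0411052.

Tao, T. (2006). Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.}, 1, 8--28.

Touboul, J. (2026). Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893.

Toyoizumi, T., \& Huang, H. (2015). Structure of attractors in randomly connected networks. \emph{Phys. Rev. E}, 91, 032802.
\par}

\appendix

\section{The entropy estimate}\label{a:entropy}

We prove (\ref{e:gap}). Write $u=u_a(g_1)$. Its mean $\bar u=0.999\,\Ph(0.05/\sqrt a)$ increases with $a$ and is below $1/2$. Since $g_1$ is a standard Gaussian,
\[
\operatorname{Var}u\ge(\E[ug_1])^2=0.999^2\,\frac a{2\pi}\,e^{-0.0025/a}\ge0.998\,\frac{a-0.0025}{2\pi}.
\]
For $-1\le z<1$ we have
\[
-\log(1-z)-z=z^2\int_0^1\frac{s\,ds}{1-sz}\ge(1-\log2)z^2 .
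\]
Taking $z=(u-\bar u)/(1-\bar u)$, which has mean zero, gives
\[
K(a)\ge-\log(1-\bar u)+(1-\log2)\,\frac{\operatorname{Var}u}{(1-\bar u)^2}.
\]
We evaluate $\bar u$ at the left end of each interval below. The variance term is used only in the last two lines.
\[
\begin{array}{c|c|c|c}
a&\bar u\ge&K(a)\ge&H(a)\le\\\hline
{[0.001,\,0.004]}&0.056&0.057&0.027\\
{[0.004,\,0.04]}&0.21&0.235&0.168\\
{[0.04,\,0.16]}&0.40&0.510&0.440\\
{[0.16,\,0.33]}&0.449&0.595+0.16a&0.582+0.16a\\
{[0.33,\,1]}&0.4648&0.624+0.17a&0.612+0.17a
\end{array}
\]
In the fourth line, $H(a)-0.16a$ is increasing and is evaluated at $0.33$. In the fifth, we use $\max_a(H(a)-0.17a)=\log(1+e^{-0.17})<0.612$. Every line leaves a gap larger than $0.01$.

\section{Time averages}\label{a:avg}

We prove Proposition~\ref{p:avg}. Define the \emph{defect} of a table by
\[
\df(X)=\|\nu(F(X))-\Psi(\nu(X))\|_\infty\le1 .
\]
It suffices to find, for each $\epsilon\in(0,1)$, some $T$ and $\zeta\le\epsilon$ such that, with high probability, every $\zeta$-orbit has fewer than $\epsilon T$ times $t<T$ with $\df(X^t)\ge\epsilon$. Cutting time into blocks of length $T$ then gives the proposition with $5\epsilon$.

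The idea is as follows. Among many defective times we find a group whose mean state recurs. A new table, drawn neuron by neuron from this mean, then behaves like the group: it is defective, and its future reveals the law it was drawn from. A first moment shows that these two properties are incompatible.

\subsection*{Notation}

Identify each row in $\{0,1\}^d$ with a basis vector of $\mathbb R^{2^d}$. Tables become unit vectors for $\langle U,U'\rangle=N^{-1}\sum_iU_i\cdot U'_i$. The rows of an average $m$ of tables are probability vectors. We write $Y\sim m$ when the rows $Y_i$ are independent with laws $m_i$. Put $\nu(U,U')=N^{-1}\sum_iU_i\otimes U'_i$, which for two tables is their joint empirical law.

The \emph{spread} of a finite family $(U^j)$ with mean $\bar U$ is
\[
\Delta=\max_{\sigma_j=\pm1}\Big\|\avg_j\sigma_j(U^j-\bar U)\Big\| .
\]
Choosing the signs shows that
\begin{equation}\label{e:lin}
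\avg_j|\Lambda(U^j)-\Lambda(\bar U)|\le\Delta
\end{equation}
for every linear form $\Lambda$ of norm at most one. This applies to each coordinate of $\nu(\cdot,U')$ when $\|U'\|\le1$. The mean of any half of the family is within $\Delta$ of $\bar U$.

\subsection*{Recurrence}

For a set $J$ of times, write $m_J=\avg_{t\in J}X^t$, and call $|J|/T$ its density.

\begin{lemma}\label{l:rec}
Let $\epsilon,\delta\in(0,1)$, an integer $r\ge1$ and a function $\eta:\mathbb N\to(0,1)$ be given. There are $n_0$, $T_0$ and $\beta>0$ with the following property. Let $T\ge T_0$, let $X^0,\dots,X^{T-1}$ be unit vectors, and let $B\subset[0,T)$ have density at least $\epsilon$. Then there are a set $S$ of $r$ positive integers, with $n=\max S\le n_0$, and a set $J\subset B$ of density at least $\beta$, such that:
\begin{itemize}
\item $J+S\subset B$, and $\|m_{J+s}-m_J\|\le2\delta$ for all $s\in S$;
\item the family $(X^t)_{t\in J}$ has spread at most $\eta(n)$.
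\end{itemize}
\end{lemma}

\begin{proof}
\emph{Claim.} Given $\tau_0,\delta\in(0,1]$ and a function $G:(0,1]\to(0,1]$, there is a finite list of positive numbers with the following property. Every set $B$ of density at least $\tau_0$ contains a set $B'$ of density at least $\tau$, with $\tau$ in the list, all of whose subsets of density at least $G(\tau)$ have their means within $\delta$ of one vector.

To see this, put $\rho=\delta^2/3$ and $\tau_{k+1}=\min(\tau_k,G(\rho\tau_k/2))$. Let $e_k$ be the maximum of $\|m_J\|^2$ over subsets $J\subset B$ of density at least $\tau_k$. The $e_k$ are nondecreasing and lie in $[0,1]$, so $e_{k+1}\le e_k+\rho$ for some $k\le1/\rho$. Let $J_0$ attain $e_k$, and put
\[
B'=\{t\in J_0:\langle X^t,m_{J_0}\rangle\ge e_k-\rho\}.
\]
These scalar products are at most $1$ and average to $e_k$ over $J_0$. So $B'$ has density at least $\tau=\rho\tau_k/2$. If $J\subset B'$ has density at least $G(\tau)$, then
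\[
\|m_J-m_{J_0}\|^2\le(e_k+\rho)-2(e_k-\rho)+e_k=\delta^2 .
\]
This proves the claim.

Apply the claim with precision $\eta/4$ and $G(\tau)=\eta\tau/4$. The resulting set $J$ has spread at most $\eta$. Indeed, if $J_+$ is the set of positive signs, the norm in the definition of the spread is $2(|J_+|/|J|)\,\|m_{J_+}-m_J\|$. Either $|J_+|\le\eta|J|/4$, or $\|m_{J_+}-m_J\|\le\eta/2$.

Now let $B'=\{t_1<t_2<\cdots\}$ have density at least $\tau$, and let $T\ge4r/\tau$. Since $\sum_i(t_{i+r}-t_i)\le rT$, at least $\tau T/2$ indices satisfy $t_{i+r}-t_i\le n_1:=\lceil4r/\tau\rceil$. Among them, at least $2^{-n_1-1}\tau T$ share the same set $S=\{t_{i+1}-t_i,\dots,t_{i+r}-t_i\}$. By the previous paragraph, these times contain a set $J$ of spread at most $\eta(\max S)$. Its density is at least some $G_1(\tau)>0$, where $G_1$ depends only on $r$ and the function $\eta$.

Finally, choose $B'$ by the claim with $\tau_0=\epsilon$ and $G=G_1$. The sets $J$ and $J+s$, for $s\in S$, are subsets of $B'$ of density at least $G_1(\tau)$. So their means are within $2\delta$ of each other. The constants are uniform because $\tau$ belongs to a finite list.
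\end{proof}

\subsection*{Closing}

Choose $\delta$ with $(2^d+8)\sqrt\delta\le\epsilon^2/8$, and put $r=\lceil\delta^{-2}\rceil$. For a finite set $S$ of positive integers, put $A(Y)=\avg_{s\in S}F^s(Y)$.

\begin{lemma}\label{l:close}
Fix $S$. With high probability, every average $m$ of tables satisfies
\[
\PP_{Y\sim m}\big(\df(Y)\ge\epsilon/2,\ \|A(Y)-m\|\le8\delta\big)\le e^{-N\epsilon^2/8}.
\]
\end{lemma}

\begin{proof}
Let $\alpha=\sqrt\delta$ and $\tilde A_i(\omega)=(A(Y)_i(\omega)+\alpha)/(1+2^d\alpha)$. Then
\[
m_i(\omega)\le\tilde A_i(\omega)\,(1+2^d\alpha)\big(1+|m_i-A(Y)_i|/\alpha\big),
\]
where $|\cdot|$ is here the Euclidean norm. If $\|A(Y)-m\|\le8\delta$, it follows that $\prod_im_i(Y_i)\le e^{N\epsilon^2/8}\prod_i\tilde A_i(Y_i)$. The probability in the lemma is thus at most $e^{N\epsilon^2/8}\,\Sigma$, where
\[
\Sigma=\sum_Y\1\{\df(Y)\ge\epsilon/2\}\prod_i\tilde A_i(Y_i)
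\]
does not depend on $m$.

Apply Lemma~\ref{l:id} to the table $(Y,FY,\dots,F^{n-1}Y)$, with $n=\max S$. The kernel draws $Y_i$ from $\tilde A_i$, which is a function of the output row, and copies the other entries from that row. Under $R_Q$ the output rows are independent with law $\Psi(Q)$. Hoeffding's inequality gives
\[
\E\Sigma\le(N+1)^{(nd)^2}\,2^{d+1}e^{-N\epsilon^2/2}.
\]
So $\Sigma\le e^{-N\epsilon^2/4}$ with high probability.
\end{proof}

\subsection*{Resampling}

The function $\eta$ is chosen at the end of the proof, in a way that does not depend on $T$. Given $\eta$, take $n_0,T_0,\beta$ from Lemma~\ref{l:rec}, and put $\eta_0=\min_{n\le n_0}\eta(n)$. Take $T\ge T_0$ with $\beta T\ge1/\eta_0$. A $\zeta$-orbit up to time $T$ is determined by $w$ and by its \emph{data}, namely $X^0$ and the positions of the errors. Take $\zeta\le\min(\eta_0,\epsilon)$ so small that there are at most $e^{(d+1)N}$ possible data.

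Fix the data, an integer $n\le n_0$ and a nonempty set $J\subset[0,T-n)$. Put $k=|J|$ and $m=m_J$. Draw $Y^1,\dots,Y^k\sim m$ independently. Consider the large table formed by the $X^t$, $t<T$, and the $F^sY^j$, $0\le s\le n$.

Let $\pi_i$ be the following kernel. It copies each input entry from the appropriate output entry, using the data for $X^0$ and for the errors, except that it draws the $Y^j_i$ independently from $m_i$. Note that $m_i$ is a function of the data and of the output row. Given $w$, the product $\prod_i\pi_i$ in Lemma~\ref{l:id} is exactly the probability of the large table.

A \emph{test} is a family of functions $h_i$, with values in $[0,1]$, of the $i$th input and output rows. Put $\bar h=N^{-1}\sum_ih_i$, and let $R_Q\bar h$ be its mean under $R_Q$. For $\vartheta=\log(1/R_Q\bar h)$, independence gives
\[
R_Q\,e^{\vartheta N\bar h}\le\prod_i(1+e^\vartheta R_Qh_i)\le e^N .
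\]
Hence the inequality
\begin{equation}\label{e:transfer}
\bar h\le\frac{d+3}{\log(1/R_Q\bar h)}
\end{equation}
fails with $R_Q$-probability at most $e^{-(d+2)N}$. We use a number of tests that does not depend on $N$. Sum over the tests, the data, $J$ and $n$, and apply Lemma~\ref{l:id} and Markov's inequality. With high probability, $w$ is such that for all data, $J$ and $n$, the samples satisfy (\ref{e:transfer}) for all our tests with probability at least $3/4$. Here $Q$ is the overlap matrix of the large table.

Fix such a $w$, for which Lemma~\ref{l:close} also holds for every nonempty $S\subset[1,n_0]$. Suppose that some $\zeta$-orbit has a set $B$ of at least $\epsilon T$ times $t<T$ with $\df(X^t)\ge\epsilon$. Take $S$, $n$ and $J$ from Lemma~\ref{l:rec}, and samples satisfying (\ref{e:transfer}). The spread of $(X^t)_{t\in J}$, $1/k$ and $\zeta$ are all at most $\eta(n)$. Below, $o(1)$ denotes a quantity that tends to zero with $\eta(n)$ for fixed $n,d,\epsilon$, uniformly in $T$ and $N$. By (\ref{e:transfer}), $R_Q\bar h=o(1)$ implies $\bar h=o(1)$.

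\medskip\noindent\emph{Step 1: small spread propagates.} Consider a family $(U^j)$ of sub-tables of the large table, of width $d$ or $2d$. Call it \emph{homogeneous} if the overlap matrix $Q(U^j,U^l)$ of the columns of two members is within $o(1)$ of a fixed matrix, on average over $j,l$. By (\ref{e:lin}), a family of spread $o(1)$ is homogeneous.

Conversely, the image $(F(U^j))$ of a homogeneous family has spread $o(1)$. Indeed, given signs $\sigma_j$, put $c_j=\sigma_j-\avg_l\sigma_l$ and use the test $h_i=|\avg_jc_jF(U^j)_i|^2$. Then
\[
R_Q\bar h=\avg_{j,l}c_jc_l\,\psi\big(Q(U^j,U^l)\big),
\]
where $\psi$ is the probability, under $\Psi$, that the two output rows coincide. The function $\psi$ is uniformly continuous and $\sum_jc_j=0$. So $R_Q\bar h=o(1)$. Finally, $\bar h$ is the squared norm that appears in the spread of the image.

\medskip\noindent\emph{Step 2: the samples follow the orbit.} For all signs and $1\le u\le n$, use the tests
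\[
\tfrac12\Big|\avg_j\sigma_j(Y^j_i-m_i)\Big|^2,\qquad
\tfrac12\Big|\avg_j\sigma_j(Y^j_i-m_i)\otimes(F^uY^j)_i\Big|^2 .
\]
Under $R_Q$ and given the output row, the $Y_i^j$ are independent with mean $m_i$. So these tests have means at most $1/k$. The second kind gives
\begin{equation}\label{e:lag}
\avg_j\|\nu(Y^j-m,\,F^uY^j)\|_\infty=o(1).
\end{equation}
The first kind shows that the union of the families $(X^t)_{t\in J}$ and $(Y^j)_{j\le k}$ has spread $o(1)$. The errors of the orbit change a spread by at most $2\sqrt{2\zeta}$. By Step 1 and induction, the union of $(X^{t+s})_{t\in J}$ and $(F^sY^j)_{j\le k}$ has spread $o(1)$ for each $s\le n$.

Put $m^s=\avg_jF^sY^j$. Comparing the two halves of the union gives $\|m^s-m_{J+s}\|=o(1)$. Applying (\ref{e:lin}) at $s=0$ and $s=1$ shows that the defect is within $o(1)$ of a constant, on average over the union. Hence $\df(Y^j)\ge\epsilon/2$ for all but a fraction $o(1)$ of the $j$.

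\medskip\noindent\emph{Step 3: the samples decorrelate in time.} Fix $1\le u<n$. Consider the family of $2k^2$ tables of width $2d$ that has, for each pair $(j,l)$, the two members
\[
(Y^j,F^uY^j)\quad\text{and}\quad(Y^j,F^uY^l).
\]
It is homogeneous. Indeed, the overlaps between $Y^j$ and $F^uY^j$ are given by $\nu(m^0,m^u)+o(1)$ on average, by (\ref{e:lag}) and (\ref{e:lin}). All other overlaps involve a single table or independent indices, and are controlled by Step 2 and (\ref{e:lin}). By Step 1, the images of this family under $F^s$, $1\le s\le n-u$, have spread $o(1)$. Comparing their two halves gives
\[
\avg_j\langle F^sY^j,F^{s+u}Y^j\rangle=\langle m^s,m^{s+u}\rangle+o(1).
\]
Expanding the square, we obtain
\[
\avg_j\Big\|A(Y^j)-\avg_{s\in S}m^s\Big\|^2\le\frac1r+o(1).
\]
By Step 2 and Lemma~\ref{l:rec}, it follows that $\avg_j\|A(Y^j)-m\|\le3\delta+o(1)$.

\medskip\noindent\emph{Conclusion.} Choose $\eta(n)$ so small that this last bound is at most $4\delta$, and that the exceptional fraction in Step 2 is at most $1/6$. Then at least a third of the samples satisfy both $\df(Y^j)\ge\epsilon/2$ and $\|A(Y^j)-m\|\le8\delta$. This happens with probability at least $3/4$. So a single sample has both properties with probability at least $1/4$, contrary to Lemma~\ref{l:close}. \qed

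\section{Close returns}\label{a:ret}

Here $\kappa>0$ is constant. The next lemma is a uniform version of the square root law for distances (Amari, 1974).

\begin{lemma}\label{l:ret}
For every $b>0$ there are $u_0>u_1>0$ such that the following holds for each fixed $\ell\ge1$.
\begin{enumerate}
\item[(a)] The expected number of pairs $x\ne y$ with
\[
|x|\ge b,\qquad|F^\ell x-x|\le|x-y|\le u_0,\qquad|Fx-Fy|\le2|x-y|
\]
tends to zero.
\item[(b)] With high probability, on every periodic orbit of period larger than $\ell$ with activity at least $b$, the fraction of times with $|x(t+\ell)-x(t)|\le u_1$ is $O(1/\log N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for deterministic patterns with $|x|\ge b$ and $|x-y|=u$,
\begin{equation}\label{e:sqrt}
\PP(F(x)_i\ne F(y)_i)\ge c_b\sqrt u .
\end{equation}
Write the two inputs as $G_0+G_1$ and $G_0+G_2$, with independent centered Gaussians such that $\operatorname{Var}G_1+\operatorname{Var}G_2=u$. If $\operatorname{Var}G_0\ge b/2$, the density of $G_0$ is bounded below on $[\kappa-1,\kappa+1]$. The probability is then at least a constant times $\E[|G_1-G_2|;\,|G_1|,|G_2|\le\sqrt u]$, which is of order $\sqrt u$. Otherwise $\operatorname{Var}G_1\ge b/2$, and the event $\{-1\le G_0\le0,\ G_2\le0,\ G_1\ge\kappa+1\}$ has probability bounded below. This proves (\ref{e:sqrt}).

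Choose $u_0$ such that $c_b\sqrt u\ge4u$ and $2u\log(e/u)\le c_b\sqrt u/16$ for $u\le u_0$. Recall that a binomial variable of mean $\bar n$ is at most $\bar n/2$ with probability at most $e^{-\bar n/8}$.

(a) Fix $u=|x-y|$, and fix the two sets of neurons where $x$ differs from $F^\ell x$ and from $y$. There are at most $e^{2Nu\log(e/u)}$ choices. Each row of the table $(x,Fx,\dots,F^{\ell-1}x,y)$ is then a function of its output row. By Lemma~\ref{l:id} and (\ref{e:sqrt}), the expected number of pairs at distance $u$ is at most
\[
(N+1)^{(\ell+1)^2}e^{2Nu\log(e/u)-c_bN\sqrt u/8}\le(N+1)^{(\ell+1)^2}e^{-c_b\sqrt N/16}.
\]
Summing over $u$ proves (a).

(b) Choose $u_1<\min(u_0,1/2)$ with $H(u_1)\le u_0/4$. Put $n=\lceil\log^2N\rceil$ and $D_t=|F^{t+\ell}x-F^tx|$. Consider the patterns $x$ with $D_0\le u_1$ for which some $t<n$ has
\[
|F^tx|\ge b,\qquad D_t\ge u_0,\qquad D_{t+1}<u_0 .
\]
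Fix the set where $x$ and $F^\ell x$ differ, and apply Lemma~\ref{l:id} to $(x,Fx,\dots,F^{n+\ell}x)$. By (\ref{e:sqrt}), the expected number of such patterns is at most $e^{O(\log^5N)}e^{NH(u_1)}e^{-Nu_0/2}$, which tends to zero. So with high probability there is no such pattern, and no pair as in (a).

On an orbit as in the statement, $D_t\ge1/N$ for all $t$. Start at a time with $D_t\le u_1$. By (a), applied with $y=F^\ell x$, the distance more than doubles at each step until it exceeds $u_0$. This takes at most $1+\log_2N$ steps. It then stays at least $u_0$ until time $t+n$. The required fraction is therefore at most $(1+\log_2N)/n$.
\end{proof}

\section{Counting periodic orbits}\label{a:count}

We prove (\ref{e:moments}). Let $\pi$ be a permutation of $\{1,\dots,k\}$. Let $\Psi_\pi(\nu)$ be $\Psi(\nu)$ with coordinate $j$ moved to position $\pi(j)$. The expected number of tables with $F(x^j)=x^{\pi(j)}$ for all $j$, and with empirical law in a set $\mathcal K$, is exactly
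\begin{equation}\label{e:mult}
\sum_{\nu\in\mathcal K}\PP\big(\mathrm{Multinomial}(N,\Psi_\pi(\nu))=N\nu\big).
\end{equation}

Let $Q^\star$ have diagonal entries $a^\star$ and off-diagonal entries $q^\star$. It is positive definite. So $\nu^\star=\Psi(Q^\star)$ has full support, and $\Psi_\pi$ is smooth near its fixed point $\nu^\star$. Let $D$ be its derivative there, on the tangent space of the simplex.

The map $\Psi_\pi$ factors through $Q$. Hence $\det(I-D)$ can be computed from the induced map on overlap matrices. Its derivative is block triangular. The diagonal blocks are $\lambda$ times the permutation of the points, and $\chi$ times the induced permutation of the unordered pairs. Thus
\begin{equation}\label{e:det}
\det(I-D)=\prod_{\text{cycles of points}}(1-\lambda^{\text{length}})\prod_{\text{cycles of pairs}}(1-\chi^{\text{length}})>0 .
\end{equation}

Suppose that $\mathcal K$ is a closed neighborhood of $\nu^\star$ containing no other fixed point of $\Psi_\pi$. By (\ref{e:det}) and compactness, $\|\nu-\Psi_\pi(\nu)\|\ge c\|\nu-\nu^\star\|$ on $\mathcal K$. Hoeffding's inequality shows that the terms of (\ref{e:mult}) with $\|\nu-\nu^\star\|>N^{-1/2}\log N$ have total $o(1)$. For the other terms, put $z=\sqrt N(\nu-\nu^\star)$. Uniformly,
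\[
\sqrt N(\nu-\Psi_\pi(\nu))=(I-D)z+O(N^{-1/2}\log^2N).
\]
By the local de Moivre--Laplace theorem, (\ref{e:mult}) is asymptotic to a Riemann sum for the integral of a Gaussian probability density evaluated at $(I-D)z$. It therefore converges to $1/\det(I-D)$.

It remains to identify the fixed points that are compatible with regularity. At a fixed point of $\Psi_\pi$, each activity is a periodic point of the increasing map $p$, hence a fixed point of $p$. Regularity forces it to be $a^\star$. In the same way each overlap is $q^\star$ or $a^\star$, and it is constant along each cycle of pairs. Within one regular orbit it must be $q^\star$.

\emph{One orbit.} Let $\pi$ be one cycle of odd prime length $L$. Each regular orbit gives $L$ tables, and the pairs form $(L-1)/2$ cycles of length $L$. This gives the first line of (\ref{e:moments}).

\emph{Two orbits of different periods.} Let $\pi$ have two cycles of prime lengths $L\ne L'$. The mixed pairs form one cycle of length $LL'$. If their common overlap were $a^\star$, all columns would coincide almost surely under $\nu$, contrary to regularity. So $\nu^\star$ is the only fixed point, and (\ref{e:det}) gives the second line.

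\emph{Two distinct orbits of the same period.} The mixed pairs now form $L$ cycles of length $L$, one for each relative phase. Take $u_0$ from Lemma~\ref{l:ret} with $b=a^\star-\rho$. First consider the pairs of orbits that, for some relative phase, stay at distance less than $u_0$ throughout. At a time when this distance is largest, they give a pair $(x,y)$ as in Lemma~\ref{l:ret}(a), with $\ell=L$. So their expected number is $o(1)$. The remaining pairs have empirical laws in a closed neighborhood of $\nu^\star$ that contains no other fixed point. Formula (\ref{e:det}) then gives the third line. \qed

\end{document}
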